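\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Obj}{\mathcal{J}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\KED}{\mathsf{KED}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Koopman--Luenberger Observers without Stability or Dissipativity:
Exact Error Floor and Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

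\begin{abstract}
A Koopman--Luenberger observer estimates the state of a nonlinear system by a
linear filter. The existing guarantee for its data-driven synthesis needs two
closed-loop dissipativity conditions, and it refers to the true state only when
the Koopman semigroup is exponentially stable. We remove these conditions with
a different convex synthesis, which is always feasible and returns a stable
finite-order observer from $n$ noise-free trajectories of fixed duration. The
state space is a compact forward-invariant region in $\R^d$, and the Koopman
semigroup acts on a reproducing kernel Hilbert space (RKHS) of Sobolev order
$s>d/2$. As the sample fills the region, the worst-case long-run mean-square
error converges to the \emph{largest causal Wiener error over the invariant
measures}, a value that no stable linear time-invariant observer can improve.
If the system is Koopman exponentially detectable and the sampling density is
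bounded below, the mean-square error on $[0,\theta]$ from a given initial state
is $O((\log(\ee/\delta)/n)^{2s/d-1}+1/\theta)$ with probability $1-\delta$. For
$s>d/2+1$, $d\ge2$ and two outputs, we prove a \emph{matching lower bound} on a
cube that applies to every learning procedure, linear or not.
\end{abstract}

\begin{IEEEkeywords}
Koopman operator, observer synthesis, nonlinear systems, reproducing kernel
Hilbert space, minimax rate.
\end{IEEEkeywords}

\section{Introduction}

The Koopman semigroup turns a nonlinear system into a linear one on a function
space, which suggests that Luenberger observers can be designed for nonlinear
systems from data. Tang \cite{tang} recently carried this out on a
Sobolev-type RKHS. The generator $A$ is replaced by a finite-time Yosida
approximation $A_{\lambda,\tau}$, and an operator Lyapunov inequality with a
forcing parameter $k$ is solved on a sample of $n$ trajectories. The main
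result \cite[Th.~6]{tang} bounds the mean-square error on $[0,\theta]$, with
probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:old}
\frac{1+\|A_{\lambda,\tau}\|}{k}\sqrt{\frac{\log(n/\delta)}{n}}+\frac1\theta .
\end{equation}
Three issues remain.
\begin{enumerate}[label=(\roman*)]
\item \textit{The true state.} The error in \eqref{eq:old} is measured against
the Yosida surrogate. It is transferred to the true system only under
exponential stability, where the estimate $\hat x\equiv0$ already has error
$O(1/\theta)$. For limit cycles and chaos, \cite{tang} gives numerical evidence
and leaves a bound open.
\item \textit{Conditions on the learned gain.} The empirical inequality is
assumed feasible, and the resulting closed loop is assumed dissipative for the
sampling operator and for its empirical version. The synthesis does not enforce
these two conditions.
\item \textit{Optimality.} It is not determined which systems a linear observer
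can track, or which dependence on $n$ is best possible.
\end{enumerate}

This paper addresses all three. We keep the sampling scheme, the function
spaces and the error criterion of \cite{tang}, and the observer is still linear
and time-invariant, of finite order, with a linear readout. We change the
synthesis: the unknowns are the \emph{closed-loop responses} of the observer,
and no approximate generator is formed. We make no claim about the
semidefinite program of \cite{tang} itself.

\paragraph{Related work}
Koopman observers go back to Surana and Banaszuk \cite{surana}. Mohet et al.\
\cite{mohet} introduced the dual system on an RKHS and proved exponential
convergence for holomorphic systems with a stable equilibrium and known
spectral data. Ye and Tang \cite{ye} treat the error of a finite dictionary
robustly; for unstable systems they obtain an $L^2$-gain from the model
remainder to the error. The Koopman Kalman filter of \cite{olguin} has an
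$O(n^{-1/2})$ error relative to the exact lifted filter on a finite horizon.
Spectral filtering \cite{dogariu,galanti} predicts outputs online, with
bounds in terms of the conditioning of a lifted Luenberger observer. Kernel
error bounds for observers with a \emph{nonlinear} readout are given in
\cite{tangmp} for measure-preserving maps; such observers are not subject to
the floor found here. Koltai and Kunde \cite{koltai} study when the Wiener
prediction error vanishes for one invariant measure.

Several of our tools are borrowed. Optimizing over closed-loop responses is the
idea of system level synthesis \cite{sls}, used for learning Kalman filters of
linear systems in \cite{tsiamis}. Bounding time averages by auxiliary functions
follows \cite{tobasco}, with a data-driven version in \cite{bramburger}. Least
favorable models in Wiener filtering are classical \cite{vastola}. Bounds for
Sobolev functions with scattered zeros \cite{narcowich} were applied to Koopman
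approximation in \cite{kohne}; see \cite{krieg} for random points. Laguerre
filters are standard in identification \cite{wahlberg}.

\paragraph{Contributions of this work}
Under the regularity conditions of Assumption~\ref{as} and with noise-free
data, we prove the following, where $\beta=2s/d-1$. All errors are measured
against the true state.
\begin{enumerate}[label=(\roman*)]
\item With no stability, dissipativity or detectability hypothesis, the
worst-case long-run error of the learned observer converges, as the sample
fills the state space, to a constant $\Gamma$ (Theorem~\ref{th:limit}). This
constant is a lower bound for every linear observer that is stable or starts
at rest (Proposition~\ref{pr:floor}). Thus $\Gamma=0$ is necessary and
sufficient for consistency.
\item Under Koopman exponential detectability, which is the standing hypothesis
of \cite[Sec.~IV]{tang}, and a sampling density bounded below, the error is
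$O((\log(\ee/\delta)/n)^\beta+1/\theta)$ for each initial state and horizon.
With $\log(n/\delta)$ in place of $\log(\ee/\delta)$, the bound holds for all
of them at once, and it has a pointwise-in-time version
(Theorem~\ref{th:rate}).
\item For $s>d/2+1$, $d\ge2$, two outputs and uniform sampling on a cube, the
first bound in (ii) is minimax optimal in $n$, $\delta$ and $\theta$, for
$\ee^{-n}\le\delta\le1/8$ and $\theta\ge1$ (Theorem~\ref{th:lower}).
\item For an exponentially stable semigroup, the first term of \eqref{eq:old}
disappears. For exponentially detectable systems sampled and initialized from
an invariant measure, it improves in expectation to $\log(n/\delta)/n$ in every
dimension (Corollary~\ref{co:regimes}).
\item With a sampling density bounded below, the van der Pol and Lorenz
examples of \cite{tang} admit a pointwise squared error $n^{-\beta+o(1)}$ after
a transient with any prescribed exponential rate (Section~\ref{sec:ex}).
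\end{enumerate}

\paragraph{Notation}
We write $e_k(x)=x_k$ and $e=(e_1,\dots,e_d)$, while $\mathsf e_k$ is the $k$th
basis vector of $\R^d$. Euclidean and Frobenius norms are $|\cdot|$. Hilbert
and operator norms are $\|\cdot\|$, with $\|\phi\|^2=\sum_k\|\phi^k\|^2$ for a
vector of functions. The constants $c,c',\dots$ and those implied by $\lesssim$
do not depend on $n$, $\delta$, $\theta$, $t$, the initial state, the sample,
or the design quantities $\ve,\zeta,J,N$ introduced below.

\section{Preliminaries on Koopman Observers}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\quad y=h(x)\in\R^m,\quad x(0)=x_0\in\X,
\end{equation}
where $\X\subset\R^d$ is the closure of a bounded Lipschitz domain, $f$ is
Lipschitz, and $\X$ is forward invariant under the flow $S^t$. Let
$K^tu=u\circ S^t$. Let $Z$ be an RKHS on $\X$ with kernel $\kappa$, and write
$\kappa_x=\kappa(x,\cdot)$.

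\subsection{Dual Koopman System}

\begin{assumption}\label{as}
(a) $Z$ is continuously embedded in $H^s(\X)$ for some $s>d/2$, and $Z+\R$ is
dense in $C(\X)$. (b) The components of $e$ and $h$ lie in $Z$, and $\{K^t\}$
is a strongly continuous semigroup on $Z$.
\end{assumption}

This assumption is in force throughout. Part (a) holds for both spaces used in
\cite{tang}: $H^s(\X)$, and the linear--radial space
$\mathring H^s(\X)=\{\sum_ke_ku_k:u_k\in H^s(\X)\}$, whose squared norm is the
least value of $\sum_k\|u_k\|_{H^s}^2$. Smoothness conditions on $f$ that give
the semigroup property are in \cite[Props.~3 and~4]{tang}. We fix a duration
$\tau>0$ and put
\[
\beta=\frac{2s}{d}-1,\quad k_0=\max_{x\in\X}\|\kappa_x\|,\quad
M=\sup_{0\le t\le\tau}\|K^t\|.
\]

Let $T^t=K^{t*}$ have generator $A$, so that $\Gen=A^*$ generates $K^t$. Put
$Cz=(\ip{h_l}{z})_l$ and $Ez=(\ip{e_k}{z})_k$. Then $z(t)=\kappa_{x(t)}$ is a
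mild solution of $\dot z=Az$, with $y=Cz$ and $x=Ez$. For a bounded gain
$L:\R^m\to Z$, let $\check T^t$ be the semigroup generated by $\check A=A-LC$.

\begin{definition}[\cite{tang}]
The system is \emph{Koopman strongly detectable} ($\KSD$) if, for some $L$,
$E\check T^tz\to0$ for all $z\in Z$. It is \emph{Koopman exponentially
detectable} ($\KED$) at rate $\alpha_0>0$ if, for some $L$ and $M_0$,
$\|E\check T^t\|\le M_0\ee^{-\alpha_0t}$ for all $t\ge0$.
\end{definition}

\begin{lemma}\label{le:lure}
Suppose that $f(x)=Fx+Bh(x)$ for matrices $F$ and $B$. Then
$L=E^*(EE^*)^{-1}B$ gives $E\check T^t=\ee^{tF}E$. In particular, the system is
$\KED$ if $F$ is Hurwitz.
\end{lemma}
\begin{proof}
The $e_k$ are linearly independent, so $EE^*$ is invertible and $EL=B$. Since
$f\in Z^d$ and $K^te-e=\int_0^tK^rf\dd r$, we have $\Gen e=f$. Hence
$E\check Az=FEz+BCz-ELCz=FEz$ on the domain of $A$.
\end{proof}

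\subsection{Linear Observers and the Error Criterion}

A \emph{linear observer} is a map
$\hat x(t)=(g*y)(t)=\int_0^tg(r)y(t-r)\dd r$ with
$g\in L^2_{\rm loc}(\R_+,\R^{d\times m})$. We call it stable if $g\in L^1$.
Its error at time $t$, as a function of the initial state, is
\[
R_g^t(x)=S^tx-\int_0^tg(r)h(S^{t-r}x)\dd r .
\]
The ideal Koopman--Luenberger observer
$\dot{\hat z}=A\hat z+L(y-C\hat z)$, $\hat x=E\hat z$, started at rest, is a
linear observer. By variation of constants it has
\begin{equation}\label{eq:ideal}
g(r)=E\check T^rL,\qquad R_g^t(x)=E\check T^t\kappa_x .
\end{equation}
The finite-order observers of \cite{tang}, started at rest, are linear
observers as well. For any estimate $\hat x$, the criterion is
\[
\Err_\theta(x_0)=\frac1\theta\int_0^\theta|\hat x(t)-x(t)|^2\dd t .
\]

\section{Error Floor of Linear Observers}

\subsection{Worst-Case Wiener Error}

Let $\mathcal M$ be the set of invariant probability measures of $S^t$ on $\X$.
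It is nonempty, convex and weak-$*$ compact. Let $\mathcal G$ be the space of
compactly supported $g\in L^2(\R_+,\R^{d\times m})$. If $g$ is supported in
$[0,t]$, then $R_g^{t+t'}=R_g^t\circ S^{t'}$. Hence, for $\mu\in\mathcal M$,
the number $W(g,\mu)=\int|R_g^t|^2\dd\mu$ does not depend on the choice of
such a $t$.

\begin{definition}
The \emph{error floor} of \eqref{eq:sys} is
\[
\Gamma=\max_{\mu\in\mathcal M}\ \inf_{g\in\mathcal G}W(g,\mu).
\]
\end{definition}

The infimum is the causal Wiener error of the stationary process with law
$\mu$. It is upper semicontinuous in $\mu$, so the maximum is attained.

\begin{proposition}\label{pr:floor}
(i) Every linear observer has $\sup_{x_0}\Err_\theta(x_0)\ge\Gamma$ for all
$\theta>0$. If it is stable, then
$\limsup_{\theta\to\infty}\Err_\theta(x_0)\ge\Gamma$ for some $x_0$.

(ii) For every $\eta>0$ there is $g\in\mathcal G$, supported in some $[0,t_0]$,
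such that for all sufficiently large $\Theta$,
\[
\max_{x\in\X}\frac1\Theta\int_0^\Theta|R_g^{t_0}(S^tx)|^2\dd t\le\Gamma+\eta .
\]
\end{proposition}
\begin{proof}
(i) Let $\mu$ attain $\Gamma$. For every $t$ we have
$\int|R_g^t|^2\dd\mu=W(g1_{[0,t]},\mu)\ge\Gamma$, and so
$\int\Err_\theta\dd\mu\ge\Gamma$. If $g\in L^1$, then $\Err_\theta$ is
uniformly bounded, and Fatou's lemma gives
$\int\limsup_\theta\Err_\theta\dd\mu\ge\Gamma$.

(ii) The function $W$ is convex in $g$, and affine and continuous in $\mu$ on a
compact convex set. Fan's minimax theorem \cite{fan} therefore gives
$\inf_g\max_\mu W=\Gamma$. Choose $g$ with $\max_\mu W(g,\mu)<\Gamma+\eta$. If
the claim failed, there would be orbit segments of lengths $\Theta_k\to\infty$
on which the average exceeds $\Gamma+\eta$. A weak-$*$ limit point $\mu$ of
their occupation measures is invariant and has $W(g,\mu)\ge\Gamma+\eta$, a
contradiction.
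\end{proof}

A nonzero initial observer state whose free response tends to zero does not
change the last assertion of (i).

\subsection{Criteria for a Vanishing Floor}

\begin{proposition}\label{pr:criteria}
(i) We have $\Gamma=0$ if the system is $\KSD$. The same holds if the Lyapunov
inequality $2\ip{\check Az}{Pz}\le-k|Ez|^2$ of \cite{tang} is satisfied on the
domain of $A$ for some $L$, some bounded $P\succeq0$ and some $k>0$.

(ii) Suppose that the only ergodic measures are carried by an equilibrium at
the origin, with $h(0)=0$, and by one periodic orbit. Let $\tilde x_k$ and
$\tilde y_k$, $k\in\mathbb Z$, be the Fourier coefficients of $x$ and $y$ on
that orbit. Then $\Gamma=\sum_{k:\tilde y_k=0}|\tilde x_k|^2$.

(iii) If $\mu_1,\dots,\mu_l\in\mathcal M$, $\sum_i|w_i|=1$ and
$\sum_iw_i\int h\dd\mu_i=0$, then $\Gamma\ge|\sum_iw_i\int x\dd\mu_i|^2$.
\end{proposition}
\begin{proof}
(i) Take $g$ from \eqref{eq:ideal} and fix $\mu\in\mathcal M$. Then
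$W(g1_{[0,t]},\mu)=\int|E\check T^t\kappa_x|^2\dd\mu$. Under $\KSD$ this tends
to zero, by uniform boundedness and dominated convergence. The Lyapunov
inequality gives $k\int_0^\infty|E\check T^tz|^2\dd t\le\ip{z}{Pz}$, first on
the domain of $A$ and then on $Z$ by density. In that case
$W(g1_{[0,t]},\mu)$ is integrable in $t$, so its infimum is zero.

(ii) The equilibrium contributes nothing to $W$. On the periodic orbit, with
angular frequency $\omega$, Parseval's identity gives
$W=\sum_k|\tilde x_k-G_k\tilde y_k|^2$, where
$G_k=\int g(r)\ee^{-\mathrm ik\omega r}\dd r$. Taking for $g$ a trigonometric
polynomial on one period, we can prescribe finitely many $G_k$, subject to
$G_{-k}=\overline{G_k}$, and make the others zero.

(iii) Let $\mu=\sum_i|w_i|\mu_i$, and let $g\in\mathcal G$ be supported in
$[0,t]$. By invariance, $\sum_iw_i\int R_g^t\dd\mu_i=\sum_iw_i\int x\dd\mu_i$.
The left side has norm at most $\int|R_g^t|\dd\mu\le W(g,\mu)^{1/2}$.
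\end{proof}

\section{Data-Driven Observer Synthesis}

The data are $n$ trajectories $x_i(t)=S^tx_i$, $t\in[0,\tau]$, and their
outputs $y_i(t)=h(x_i(t))$. In probabilistic statements the initial points
$x_i$ are independent with law $\nu$. We say that $\nu$ has a \emph{density
bounded below} if it dominates $c_0$ times Lebesgue measure on $\X$ for some
$c_0>0$.

\subsection{Convex Program for the Closed-Loop Responses}

For $b\in L^2([0,\tau],\R^{d\times m})$, define
\[
\Psi b=\int_0^\tau b(r)K^{\tau-r}h\dd r\in Z^d ,
\]
so that $\|\Psi b\|\le M\|h\|\sqrt\tau\,\|b\|$. Cut an impulse response into
pieces $g_j(r)=g(j\tau+r)$, $r\in[0,\tau]$. The functions
$\phi_j=R_g^{j\tau}$ then obey the linear recursion
\begin{equation}\label{eq:rec}
\phi_0=e,\qquad\phi_{j+1}=K^\tau\phi_j-\Psi g_j .
\end{equation}
Each $\phi_j$ involves a long horizon, but each step of \eqref{eq:rec} can be
evaluated at $x_i$ from one short trajectory. We impose \eqref{eq:rec} only on
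the sample and penalize the size of the solution.

Choose $\alpha\ge0$, $\ve,\zeta\in(0,1]$ and $\bar J\in\mathbb N$. For a
horizon $J\in\{1,\dots,\bar J\}$, let $\Delta=\tau/J$. The variables are
$\phi_1,\dots,\phi_J\in Z^d$,
$g_0,\dots,g_{J-1}\in L^2([0,\tau],\R^{d\times m})$, $V\in Z$ and $\gamma\ge0$.
With $\phi_0=e$, $g_J=0$ and
\[
\Omega=\sum_{j=0}^J\ee^{\alpha j\tau}\big(\|\phi_j\|+\|g_j\|\big),
\]
we minimize
\begin{equation}\label{eq:obj}
\Obj=\gamma+\zeta\big(\|V\|+\|\phi_J\|^2\big)+\ve^2\Omega^4
\end{equation}
subject to, for all $1\le i\le n$ and $0\le j<J$,
\begin{gather}
\phi_{j+1}(x_i)=\phi_j(x_i(\tau))-\int_0^\tau g_j(r)y_i(\tau-r)\dd r,
\label{eq:c1}\\
|\phi_J(x_i)|^2+V(x_i(\Delta))-V(x_i)\le\gamma .\label{eq:c2}
\end{gather}
We keep a horizon $J$ with the smallest optimal value. For $n\ge3$, the
\emph{default tuning} is
\begin{equation}\label{eq:tune}
\ve=n^{-\beta/2},\quad\zeta=(\log n)^{-\beta},\quad
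\bar J=\lceil\log^2n\rceil .
\end{equation}

\begin{proposition}\label{pr:socp}
For every sample, the program \eqref{eq:obj}--\eqref{eq:c2} has a minimizer,
which is found by a second-order cone program in $O(Jdn)$ unknowns.
\end{proposition}
\begin{proof}
The point $g_j=0$, $\phi_j=K^{j\tau}e$, $V=0$ is feasible for large $\gamma$.
Project orthogonally the components of $\phi_j$, $j\ge1$, onto the span of the
$\kappa_{x_i}$ and $\kappa_{x_i(\tau)}$; project $V$ onto the span of the
$\kappa_{x_i}$ and $\kappa_{x_i(\Delta)}$; and project the rows of $g_j$ onto
the span of the $y_i(\tau-\cdot)$. This preserves the constraints and does not
increase any norm. On these finite-dimensional spaces $\Obj$ is continuous and
coercive. Norms, and squares of nonnegative variables, have second-order cone
representations.
\end{proof}

\subsection{Finite-Order Realization}

Concatenate $g_0,\dots,g_{J-1}$ into a function $g$ that vanishes after
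$J\tau$. Put $a=\alpha+1/(J\tau)$ and $G(r)=\ee^{ar}g(r)$. Then
$\|G\|\le\ee^{1+\alpha\tau}\Omega$. Let $\ell_k(r)=\ee^{-r/2}\Lambda_k(r)$,
where $\Lambda_k$ is the $k$th Laguerre polynomial. These functions form an
orthonormal basis of $L^2(\R_+)$. Let $\Pi_N$ be the projection onto the first
$N$ of them, and let $\mathsf W_k=\int_0^\infty G\ell_k\dd r$.

The learned observer has states $\xi_0,\dots,\xi_{N-1}\in\R^m$, initially zero,
and the Luenberger form
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot\xi_k&=(\tfrac12-a)\xi_k+\sum_{l>k}\xi_l+(y-\hat y),\\
\hat y&=\sum_k\xi_k,\qquad\hat x=\sum_k\mathsf W_k\xi_k .
\end{aligned}
\end{equation}
Equivalently, $\dot\xi_k=-(a+\frac12)\xi_k-\sum_{l<k}\xi_l+y$, so all poles
equal $-(a+\frac12)$. Since $\Lambda_k(0)=1$ and
$\Lambda_k'=-\sum_{l<k}\Lambda_l$, the impulse response of $\xi_k$ is
$\ee^{-ar}\ell_k(r)$. Hence $\hat x=\hat g*y$ with
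$\hat g(r)=\ee^{-ar}(\Pi_NG)(r)$. We take any $N$ that satisfies one of two
rules.
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
\item $\|G-\Pi_NG\|\le\ve J^{-1/2}\|G\|$. This can be checked from the data and
holds for all large $N$.
\item $N\ge q+J^2\ve^{-2/q}$, provided that the outputs $y(\cdot)$ have $q\ge1$
continuous derivatives bounded uniformly in $t$ and $x_0$.
\end{enumerate}

\begin{remark}
With the tuning \eqref{eq:tune}, rule (N2) allows the order
$mN=O(n^{\beta/q}\log^4n)$. If $d\ge2$ and $f,h\in C^q$ with $q\ge s$, this is
$o(n)$, whereas the observer of \cite{tang} has order $n$.
\end{remark}

\begin{lemma}\label{le:real}
For every $x_0$ there is a function $\chi\ge0$ with
\begin{equation}\label{eq:chi}
\chi(t)\lesssim\Omega\ee^{-\alpha t},\qquad
\|\chi\|_{L^2(\R_+)}\lesssim\Omega,
\end{equation}
such that $|((g-\hat g)*y)(t)|\lesssim\Omega\ve+\chi(t)$ for all $t\ge0$.
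\end{lemma}
\begin{proof}
We have $g-\hat g=\ee^{-ar}(I-\Pi_N)G$. Under (N1), the Cauchy--Schwarz
inequality gives the bound
$\ve J^{-1/2}\|G\|\,\|y\|_\infty(2a)^{-1/2}\lesssim\Omega\ve$, because
$a\ge1/(J\tau)$. We take $\chi=0$.

Under (N2), extend $y$ to negative times by its Taylor polynomial at $0$ times
a fixed cutoff. The extension vanishes for $t\le-1$ and has $q$ uniformly
bounded derivatives. With $Y(r)=\ee^{-ar}y(t-r)$,
\begin{align*}
((g-\hat g)*y)(t)={}&\int_0^\infty G\,(I-\Pi_N)Y\dd r\\
&-\int_t^{t+1}(g-\hat g)(r)\,y(t-r)\dd r .
\end{align*}
The last integral is $\lesssim\chi(t):=\|g-\hat g\|_{L^2(t,t+1)}$. This function
satisfies \eqref{eq:chi}, since $\chi(t)\le\ee^{-at}\|G\|$ and
$\|\chi\|_{L^2}\le\|g-\hat g\|\le\|G\|$. For the first integral we use the
Laguerre approximation inequality \cite[Sec.~7.3]{shen}
\[
\|(I-\Pi_N)Y\|^2\le\frac{(N-q)!}{N!}
\int_0^\infty r^q\,|(\partial_r+\tfrac12)^qY|^2\dd r .
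\]
As $a\le\alpha+1/\tau$, the integral on the right is
$\lesssim\int_0^\infty r^q\ee^{-2ar}\dd r\lesssim J^{q+1}\le J^{2q}$. The factor
in front is at most $(N-q)^{-q}\le\ve^2J^{-2q}$. Thus
$\|(I-\Pi_N)Y\|\lesssim\ve$.
\end{proof}

\subsection{Propagation of the Learning Error}

The sample enters the analysis through
\begin{align*}
p(x)&=\operatorname{dist}\big(\kappa_x,\operatorname{span}\{\kappa_{x_i}\}\big),\\
\varrho&=\max_{x\in\X}\min_i\|\kappa_x-\kappa_{x_i}\|.
\end{align*}
Note that $p\le\varrho$, and that $p(x)$ is the supremum of $|u(x)|$ over all
$u$ in the unit ball of $Z$ that vanish on the sample. Put
$\bar p_\theta(x_0)=\theta^{-1}\int_0^\theta p(x(t))^2\dd t$.

The next lemma replaces the dissipativity hypotheses. Each defect in
\eqref{eq:rec} is evaluated along the true orbit, and is never propagated by an
approximate semigroup.

\begin{lemma}\label{le:dec}
Take any feasible point of \eqref{eq:c1}--\eqref{eq:c2}, and let
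$\rho_j=K^\tau\phi_j-\Psi g_j-\phi_{j+1}$. Then each $\rho_j$ vanishes on the
sample, $\sum_{j<J}\|\rho_j\|\lesssim\Omega$, and the observer \eqref{eq:obs}
satisfies
\begin{equation}\label{eq:dec}
\begin{aligned}
x(t)-\hat x(t)={}&\phi_J(x(t-J\tau))\\
&+\sum_{j<J}\rho_j\big(x(t-(j+1)\tau)\big)+v(t).
\end{aligned}
\end{equation}
Here terms with a negative time argument are omitted, and
$|v(t)|\lesssim\Omega\ve+\chi(t)$ for some $\chi$ that satisfies
\eqref{eq:chi}.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:c1} and the boundedness of $K^\tau$
and $\Psi$. For $t\ge(j+1)\tau$, evaluate the definition of $\rho_j$ at the
point $x(t-(j+1)\tau)$:
\begin{align*}
\phi_j(x(t-j\tau))={}&\int_{j\tau}^{(j+1)\tau}g(r)y(t-r)\dd r\\
&+(\phi_{j+1}+\rho_j)\big(x(t-(j+1)\tau)\big).
\end{align*}
Sum over $j<l:=\min\{J,\lfloor t/\tau\rfloor\}$ and use $\phi_0=e$:
\begin{align*}
x(t)-(g*y)(t)={}&\phi_l(x(t-l\tau))-\int_{l\tau}^tg(r)y(t-r)\dd r\\
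&+\sum_{j<l}\rho_j\big(x(t-(j+1)\tau)\big).
\end{align*}
If $l=J$, the integral vanishes. If $l<J$, the first two terms on the right are
$\lesssim\|\phi_l\|+\|g_l\|$. As a function of $t\in[0,J\tau)$, this quantity
satisfies \eqref{eq:chi} by the definition of $\Omega$. It remains to add
$(g-\hat g)*y$ and apply Lemma~\ref{le:real}.
\end{proof}

\begin{proposition}\label{pr:det}
For every sample and feasible point, and all $x_0$, $t\ge0$ and $\theta>0$,
\begin{gather}
|\hat x(t)-x(t)|\lesssim\|\phi_J\|+
\Omega\big(\ve+\|p\|_\infty+\ee^{-\alpha t}\big),\label{eq:pt}\\
\Err_\theta(x_0)^{1/2}\le D_\theta+
c\,\Omega\big(\ve+\bar p_\theta(x_0)^{1/2}+\theta^{-1/2}\big),\label{eq:av}
\end{gather}
with $D_\theta=k_0\|\phi_J\|$. If $c_1\varrho\le\zeta$, where
$c_1=\max\{2k_0,M+1\}$, then \eqref{eq:av} also holds with
\begin{equation}\label{eq:D}
D_\theta=\big(\Obj+2\tau k_0\|V\|/\theta\big)^{1/2}.
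\end{equation}
\end{proposition}
\begin{proof}
We have $|\rho_j(x)|\le\|\rho_j\|p(x)$, so \eqref{eq:dec} gives \eqref{eq:pt}.
Minkowski's inequality in $L^2(0,\theta)$ gives \eqref{eq:av} for any
$D_\theta$ with $\theta D_\theta^2\ge\int_0^\theta|\phi_J(x(t))|^2\dd t$. The
choice $k_0\|\phi_J\|$ is admissible.

For the second choice, let $u=|\phi_J|^2+V\circ S^\Delta-V$. The reproducing
property yields
\[
|u(x)-u(x_i)|\le\big(2k_0\|\phi_J\|^2+(M+1)\|V\|\big)
\|\kappa_x-\kappa_{x_i}\|.
\]
By \eqref{eq:c2}, $u\le\gamma+c_1\varrho(\|V\|+\|\phi_J\|^2)\le\Obj$ on all of
$\X$. Integrating along the orbit,
\begin{align*}
\int_0^\theta|\phi_J(x(t))|^2\dd t\le{}&\theta\Obj+\int_0^\Delta V(x(t))\dd t\\
&-\int_\theta^{\theta+\Delta}V(x(t))\dd t ,
\end{align*}
and the right side is at most $\theta\Obj+2\tau k_0\|V\|$.
\end{proof}

The following sampling estimates are of a standard type
\cite{narcowich,krieg}. We include the proof because (ii) must be free of
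$\log n$.

\begin{lemma}\label{le:samp}
Let $\nu$ have a density bounded below, and let $n\ge3$ and $\delta\in(0,1)$.
Put $\sigma=\frac12\min\{s-d/2,1\}$.

(i) With probability at least $1-\delta$,
\[
\|p\|_\infty^2\lesssim\Big(\frac{\log(n/\delta)}{n}\Big)^{\beta},\qquad
\varrho\lesssim\Big(\frac{\log(n/\delta)}{n}\Big)^{\sigma/d}.
\]

(ii) For each $x_0$ and $\theta$, with probability at least $1-\delta$,
$\bar p_\theta(x_0)\lesssim(\log(\ee/\delta)/n)^\beta$.
\end{lemma}
\begin{proof}
By the interior cone condition there are a bounded convex cone $\mathcal C$
with vertex $0$ and an $r_0>0$ with the following property. Each $x\in\X$ has a
rotation $O_x$ such that $x+rO_x\mathcal C\subset\X$ for all $r\le r_0$. Choose
$Q$ small closed balls inside $\mathcal C$ such that every selection of one
point from each ball is unisolvent for polynomials of degree less than $s$. By
compactness, the Lagrange bases of these selections are uniformly bounded.

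By the Bramble--Hilbert lemma, in its fractional form if necessary
\cite{dupont}, and the Sobolev embedding, every $u\in H^s(\mathcal C)$ has a
polynomial $\pi$ of degree less than $s$ with
$\|u-\pi\|_\infty\lesssim|u|_{H^s(\mathcal C)}$. Here $|\cdot|_{H^s}$ is the
top-order seminorm. If $u$ has a zero in each ball, interpolating $\pi$ at
these zeros gives $\|u\|_\infty\lesssim|u|_{H^s(\mathcal C)}$. Now rescale and
use Assumption~\ref{as}(a). If each of the $Q$ image balls in
$x+rO_x\mathcal C$ contains a sample point, then
\begin{equation}\label{eq:local}
p(x)^2\lesssim r^{2s-d}=r^{\beta d}.
\end{equation}

(i) Every image ball contains a cube from a grid of mesh $cr$. There are
$O(r^{-d})$ grid cubes inside $\X$, and each contains no sample point with
probability at most $\ee^{-c'nr^d}$. For $r^d=c''\log(n/\delta)/n$ with $c''$
large, all of them contain a sample point with probability at least $1-\delta$.
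Then \eqref{eq:local} holds for all $x$, and every $x$ lies within $O(r)$ of
the sample. The H\"older embedding of $H^s$ gives
$\|\kappa_x-\kappa_{x'}\|\lesssim|x-x'|^\sigma$, which bounds $\varrho$. If
$r>r_0$, both claims follow from $p\le\varrho\le2k_0$.

(ii) For fixed $x$, \eqref{eq:local} gives
$\mathbb P\{p(x)^2>cr^{\beta d}\}\le Q\ee^{-c'nr^d}$ for $r\le r_0$. After
enlarging $c$, this holds for all $r>0$. Thus $np(x)^{2/\beta}$ has an
exponential tail, uniformly in $x$, and
$\|p(x)^2\|_{L^k(\mathbb P)}\le c(k/n)^\beta$ for all $k\ge1$. The test orbit
does not depend on the sample, so Minkowski's inequality gives the same bound
for $\bar p_\theta(x_0)$. Markov's inequality now yields
$\mathbb P\{\bar p_\theta(x_0)>\ee\,c(k/n)^\beta\}\le\ee^{-k}$. Take
$k=\log(\ee/\delta)$.
\end{proof}

\subsection{Performance of the Learned Observer}

From now on, \eqref{eq:obs} is built from any minimizer of
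\eqref{eq:obj}--\eqref{eq:c2} and the selected horizon. Every exact solution of
\eqref{eq:rec} satisfies \eqref{eq:c1} for every sample. Exact solutions can
therefore be used to bound the optimal value.

\begin{theorem}[Convergence to the floor]\label{th:limit}
Let Assumption~\ref{as} hold and fix $\alpha\ge0$. Consider samples and
parameters such that, as $n\to\infty$,
\begin{equation}\label{eq:cond}
\ve,\ \zeta,\ \varrho/\zeta,\ \|p\|_\infty^2/\ve\to0,\qquad\bar J\to\infty .
\end{equation}
Then there are numbers $\eta_n\to0$ and $b_n<\infty$ such that, for all
$\theta>0$,
\begin{equation}\label{eq:limit}
\Gamma\le\sup_{x_0\in\X}\Err_\theta(x_0)\le\Gamma+\eta_n+\frac{b_n}{\theta}.
\end{equation}
Condition \eqref{eq:cond} holds almost surely for the tuning \eqref{eq:tune} if
$\nu$ has a density bounded below. For any $\nu$ with support $\X$, it holds
almost surely with $\ve=\zeta=\min\{1,\varrho^{1/2}\}$ and $\bar J\to\infty$.
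\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{pr:floor}(i). For the upper bound, we first
show that the optimal values $\Obj_n$ satisfy $\limsup_n\Obj_n\le\Gamma$.

Fix $\eta>0$ and take $g$, $t_0$ and $\Theta$ from
Proposition~\ref{pr:floor}(ii), with $\Theta$ a multiple of $\tau$. The map
$(x,t)\mapsto|R_g^{t_0}(S^tx)|^2$ is uniformly continuous on
$\X\times[0,\Theta]$. We can thus fix $J\ge t_0/\tau$ so large that, with
$\Delta=\tau/J$ and $I=\Theta/\Delta$,
\[
\frac1I\sum_{k=0}^{I-1}|R_g^{t_0}(S^{k\Delta}x)|^2\le\Gamma+2\eta
\quad\text{for all }x\in\X .
\]
Let $\phi_j=R_g^{j\tau}$, which solves \eqref{eq:rec}. Since
$\phi_J=R_g^{t_0}\circ S^{J\tau-t_0}$, the same inequality holds with $\phi_J$
in place of $R_g^{t_0}$. The continuous function
\[
V_0=\sum_{k=0}^{I-1}\Big(1-\frac{k+1}{I}\Big)|\phi_J|^2\circ S^{k\Delta}
\]
satisfies
\[
|\phi_J|^2+V_0\circ S^\Delta-V_0
=\frac1I\sum_{k=0}^{I-1}|\phi_J|^2\circ S^{k\Delta}\le\Gamma+2\eta .
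\]
By Assumption~\ref{as}(a), some $V\in Z$ differs from $V_0$ by a constant plus
a function of size at most $\eta/2$. With $\gamma=\Gamma+3\eta$, we obtain one
point that is feasible for every sample as soon as $\bar J\ge J$. Since
$\ve,\zeta\to0$, it follows that $\limsup_n\Obj_n\le\Gamma+3\eta$, and $\eta$
is arbitrary.

In particular $\Obj_n$ is bounded, so the minimizers have
$\Omega=O(\ve^{-1/2})$. By \eqref{eq:cond},
$\Omega(\ve+\|p\|_\infty)\to0$, and $c_1\varrho\le\zeta$ for large $n$. Hence
\eqref{eq:av} and \eqref{eq:D} give
\[
\sup_{x_0}\Err_\theta(x_0)^{1/2}\le\Gamma^{1/2}+o(1)+b_n'\theta^{-1/2},
\]
where $b_n'<\infty$ and the $o(1)$ term do not depend on $\theta$. The finitely
many remaining $n$ are covered by $D_\theta=k_0\|\phi_J\|$. Squaring with
$(u+w)^2\le(1+1/n)u^2+(1+n)w^2$ proves \eqref{eq:limit}.

For the tuning \eqref{eq:tune}, condition \eqref{eq:cond} follows from
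Lemma~\ref{le:samp}(i) with $\delta=n^{-2}$ and the Borel--Cantelli lemma. If
$\nu$ has support $\X$, then $\varrho\to0$ almost surely, and we use
$p\le\varrho$.
\end{proof}

Thus the worst-case long-run error can be made arbitrarily small by stable
linear observers if and only if $\Gamma=0$, and in that case it can be done
from short trajectories. By Proposition~\ref{pr:criteria}(i), solvability of
the operator Lyapunov inequality is already sufficient. Under exponential
detectability, the same observer has an explicit rate.

\begin{theorem}[Learning rate]\label{th:rate}
Let Assumption~\ref{as} hold, let the system be $\KED$ at rate $\alpha_0$, and
let $\nu$ have a density bounded below. Use the tuning \eqref{eq:tune} and any
$\alpha\in[0,\alpha_0)$. There is $n_0$ such that the following hold for all
$n\ge n_0$ and $\delta\in(0,1)$.

(i) With probability at least $1-\delta$, simultaneously for all $x_0\in\X$,
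$t\ge0$ and $\theta>0$,
\begin{align*}
|\hat x(t)-x(t)|^2&\lesssim\Big(\frac{\log(n/\delta)}{n}\Big)^{2s/d-1}
+\ee^{-2\alpha t},\\
\Err_\theta(x_0)&\lesssim\Big(\frac{\log(n/\delta)}{n}\Big)^{2s/d-1}
+\frac1\theta .
\end{align*}

(ii) For each $x_0\in\X$ and $\theta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\Err_\theta(x_0)\lesssim\Big(\frac{\log(\ee/\delta)}{n}\Big)^{2s/d-1}
+\frac1\theta .
\end{equation}
The constants and $n_0$ depend only on $\X,\kappa,s,m,\tau,c_0,\alpha,\alpha_0$
and on upper bounds for $M,M_0,\|L\|,\|h\|$. Under (N2) they also depend on $q$
and on the bounds for the derivatives of $y$.
\end{theorem}
\begin{proof}
Take $J=\bar J$ and the ideal response \eqref{eq:ideal}, truncated at
$\bar J\tau$. The components of $\phi_j=R_g^{j\tau}$ are
$\check T^{j\tau*}e_k$, so
$\|\phi_j\|+\|g_j\|\lesssim\ee^{-\alpha_0j\tau}$. With $V=0$ and
$\gamma=k_0^2\|\phi_{\bar J}\|^2$, this point is feasible for every sample.
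Because $\alpha<\alpha_0$, it has $\Omega\lesssim1$. The optimal value
therefore satisfies
\begin{equation}\label{eq:value}
\Obj\lesssim\ee^{-2\alpha_0\bar J\tau}+\ve^2\lesssim\ve^2 .
\end{equation}
All terms of \eqref{eq:obj} are nonnegative. Hence every minimizer has
\[
\Omega\lesssim1,\qquad
\|V\|+\|\phi_J\|^2\lesssim\frac{\ve^2}{\zeta}=\Big(\frac{\log n}{n}\Big)^\beta .
\]
Part (i) now follows from Lemma~\ref{le:samp}(i), \eqref{eq:pt}, and
\eqref{eq:av} with $D_\theta=k_0\|\phi_J\|$.

If $\delta\le2n^{-2}$, then $\log(n/\delta)\lesssim\log(\ee/\delta)$, and (ii)
follows from (i). Suppose that $\delta>2n^{-2}$. By Lemma~\ref{le:samp}(i), for
$n\ge n_0$ we have $c_1\varrho\le\zeta$ with probability at least
$1-n^{-2}\ge1-\delta/2$. On that event, \eqref{eq:D} and \eqref{eq:value} give
$D_\theta^2\lesssim n^{-\beta}+1/\theta$. Apply \eqref{eq:av} and
Lemma~\ref{le:samp}(ii) with $\delta/2$.
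\end{proof}

The choice $\alpha=0$ requires no knowledge of $\alpha_0$, while $\alpha>0$
prescribes an exponential transient. The exponent $2s/d-1$ exceeds the exponent
$1/2$ of \eqref{eq:old} when $s>3d/4$. The next corollary needs no density and
holds for all $s>d/2$.

\begin{corollary}\label{co:regimes}
Let $n\ge3$ and $0\le\alpha<\alpha_0$.

(i) Suppose that $\|T^t\|\lesssim\ee^{-\alpha_0t}$. With the tuning
\eqref{eq:tune}, $\sup_{x_0}\Err_\theta(x_0)\lesssim1/\theta$ for every sample
and every $\theta>0$.

(ii) Suppose that the system is $\KED$ at rate $\alpha_0$ and that
$\nu\in\mathcal M$. Take $\ve=n^{-1/2}$, $\zeta=1$ and
$\bar J=\lceil\log^2n\rceil$. With probability at least $1-\delta$, for all
$\theta>0$,
\[
\int\Err_\theta\dd\nu\lesssim\frac{\log(n/\delta)}{n}+\frac1\theta .
\]
\end{corollary}
\begin{proof}
(i) The system is $\KED$ with $L=0$, so \eqref{eq:value} gives
$\|\hat g\|_{L^2}\lesssim\Omega\lesssim1$. Both $x$ and $y$ decay
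exponentially, uniformly in $x_0$. Hence
$\|\hat x-x\|_{L^2}\le\|\hat g\|_{L^2}\|y\|_{L^1}+\|x\|_{L^2}\lesssim1$.

(ii) The argument for \eqref{eq:value} gives $\Omega\lesssim1$ and
$\|\phi_J\|^2\lesssim1/n$. We use the following consequence of
\cite[Lemma~6]{rudi}. If
$n\ge\max\{67,5k_0^2/\lambda\}\log(4k_0^2/(\lambda\delta))$, then with
probability at least $1-\delta$, every $u\in Z$ that vanishes on the sample has
$\|u\|_{L^2(\nu)}^2\le3\lambda\|u\|^2$. Take
$\lambda=67k_0^2\log(n/\delta)/n$. Either the condition holds, or
$\lambda\ge k_0^2$ and the conclusion is trivial. Apply this to the components
of each $\rho_j$. Since $\nu$ is invariant, Minkowski's inequality applied to
\eqref{eq:dec} in $L^2(\nu\otimes\mathrm dt/\theta)$ gives the claim.
\end{proof}

\subsection{Optimality of the Rate}

A \emph{procedure} is any measurable rule that maps the training data, the
function $h$ and the test output $y(\cdot)$ to an estimate $\hat x(\cdot)$. It
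may be nonlinear, noncausal or randomized.

\begin{theorem}[Lower bound]\label{th:lower}
Let $d\ge2$, $m=2$, $s>d/2+1$ and $\X=[-1,1]^d$. Let $\nu$ be uniform, and let
$Z$ be $H^s(\X)$ or $\mathring H^s(\X)$. There are constants $M_*,c>0$,
depending only on $d,s,\tau,\kappa$, with the following property. Let
$\mathcal S$ be the class of smooth systems with $f(0)=0$ that satisfy
Assumption~\ref{as}, are $\KED$ at rate $1$, and have
$M,M_0,\|L\|,\|h\|\le M_*$. For every $n\ge1$, $\delta\in(0,1/8]$, $\theta\ge1$
and every procedure, there are a system in $\mathcal S$ and an $x_0\in\X$ such
that, with probability greater than $\delta$,
\[
\Err_\theta(x_0)\ge c\Big[\min\Big\{1,\frac{\log(1/\delta)}{n}\Big\}^{2s/d-1}
+\frac1\theta\Big].
\]
\end{theorem}
\begin{proof}
\emph{Construction.} Fix a smooth radial function $\psi$, supported in the unit
ball and equal to $1$ on the ball of radius $1/2$. Let $\bar x=\mathsf e_1/2$.
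Take $r\le1/4$ so small that $w:=r^{s-d/2}\le r/2$, which is possible because
$s>d/2+1$. Define
\begin{gather*}
h_1(x)=x_1,\qquad h_2(x)=w\,\psi((x-\bar x)/r),\\
f^\pm(x)=-x+h_1(x)\mathsf e_1\pm h_2(x)\mathsf e_2 .
\end{gather*}
Outside the ball of radius $r$ about $\bar x$, both fields equal
$f^0(x)=(0,-x_2,\dots,-x_d)$. They leave $\X$ forward invariant and vanish at
the origin. The point $x^\pm=\bar x\pm w\mathsf e_2$ is an equilibrium of
$f^\pm$, and both equilibria have the output $(1/2,w)$.

\emph{Membership in $\mathcal S$.} By scaling,
$\|h_2\|_{H^s(\R^d)}\lesssim wr^{d/2-s}=1$. Since $1/4\le x_1\le3/4$ on the
support of $h_2$, also $\|h_2/e_1\|_{H^s}\lesssim1$. Thus $\|h\|\lesssim1$ in
either space.

After multiplication by a fixed cutoff equal to $1$ near $\X$, the fields
$f^\pm$ are bounded in $H^s(\R^d)$ uniformly in $r$. For $s>d/2+1$, the
standard transport estimate \cite[Th.~3.14]{bcd} gives
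\[
\|u\circ S^t\|_{H^s(\R^d)}\le c\,\ee^{ct\|f\|_{H^s}}\|u\|_{H^s(\R^d)} .
\]
By extension and restriction, $M\lesssim1$ on $H^s(\X)$. For $\mathring H^s$,
write $f^\pm(x)=F(x)x$ with
\[
F=-I+\mathsf e_1\mathsf e_1^\top\pm(h_2/e_1)\,\mathsf e_2\mathsf e_1^\top .
\]
Then $S^tx=\Phi_t(x)x$, where $\dot\Phi_t=(K^tF)\Phi_t$ and $\Phi_0=I$. Since
$H^s(\X)$ is a Banach algebra, Gr\"onwall's inequality bounds $\Phi_t$ in
$H^s(\X)$ for $t\le\tau$, uniformly in $r$. The identity
\[
K^t\sum_ke_ku_k=\sum_le_l\sum_k(\Phi_t)_{kl}K^tu_k
\]
then gives $M\lesssim1$ on $\mathring H^s(\X)$. In both cases, local
boundedness and pointwise continuity make the semigroup weakly continuous, and
hence strongly continuous. Finally, Lemma~\ref{le:lure} gives
$E\check T^t=\ee^{-t}E$ with $\|L\|\lesssim1$. So both systems lie in
$\mathcal S$ for a constant $M_*$ that does not depend on $r$.

\emph{The sample term.} An $f^0$-trajectory of duration $\tau$ can meet the
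ball only if its initial point has $|x_1-1/2|\le r$ and $|x_k|\le r\ee^\tau$
for $k\ge2$. This has probability at most $c_2r^d$, where
$c_2=\ee^{(d-1)\tau}$. Take
\[
r^d=c_3\min\{1,\log(1/\delta)/n\},
\]
with $c_3$ so small that the above conditions on $r$ hold and $c_2c_3\le1/4$.
The event that none of the $n$ trajectories meets the ball has probability at
least
\[
(1-c_2r^d)^n\ge\ee^{-2c_2nr^d}\ge\delta^{1/2}>2\delta .
\]
On this event, the two systems produce the same training data. Started at
$x^\pm$, they also produce the same test output. Using the same internal
randomness for both, the procedure returns the same $\hat x$. Since
$|\hat x-x^+|^2+|\hat x-x^-|^2\ge2w^2$, one of the two errors is at least
$w^2$. Hence, for one of the signs, $\Err_\theta(x^\pm)\ge w^2=r^{\beta d}$
with probability greater than $\delta$.

\emph{The transient term.} Under $f^+$, the initial states $\pm\mathsf e_2$
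give $x(t)=\pm\ee^{-t}\mathsf e_2$ and $y\equiv0$. For every training sample,
the two errors sum to at least
$2\theta^{-1}\int_0^\theta\ee^{-2t}\dd t\ge(1-\ee^{-2})/\theta$. For one of the
two states, the error is therefore at least $(1-\ee^{-2})/(2\theta)$ with
probability at least $1/2$.

Using whichever of the two lower bounds is larger completes the proof.
\end{proof}

With $\alpha=0$ and rule (N1), the bound \eqref{eq:rate} is uniform over
$\mathcal S$. It is thus minimax optimal on $\mathcal S$, up to a constant
factor, for $n\ge n_0$, $\ee^{-n}\le\delta\le1/8$ and $\theta\ge1$. In
particular, when $d/2+1<s<3d/4$, no procedure attains the rate
$(\log n/n)^{1/2}$ for the true state uniformly over $\mathcal S$.

\section{Examples}\label{sec:ex}

The $\KED$ property does not exclude sustained oscillations. The van der Pol
oscillator in Li\'enard form, $\dot x_1=x_2+x_1-x_1^3/3$, $\dot x_2=-x_1$, with
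$y=x_1^3/3-2x_1$, satisfies Lemma~\ref{le:lure} with
$F=\left[\begin{smallmatrix}-1&1\\-1&0\end{smallmatrix}\right]$. For the
unstable examples of \cite{tang}, we do not need to decide whether $\KED$
holds, because the following result applies.

\subsection{States That Are Linear in the Output Derivatives}

\begin{proposition}\label{pr:diff}
Suppose that $h$ lies in the domain of every power of $\Gen$, and that
$e=\sum_{l=0}^{l_0}\mathsf D_l\Gen^lh$ for constant matrices $\mathsf D_l$. Let
$\nu$ have a density bounded below, and use the tuning \eqref{eq:tune} with any
$\alpha\ge0$. For every $\eta>0$ and $n\ge3$, with probability at least
$1-\delta$, for all $x_0$ and $t\ge0$,
\[
|\hat x(t)-x(t)|^2\lesssim n^\eta
\Big[\Big(\frac{\log(n/\delta)}{n}\Big)^{\beta}+\ee^{-2\alpha t}\Big],
\]
where the constant also depends on $\eta$.
\end{proposition}
\begin{proof}
Fix an integer $Q>l_0$ and polynomials $\pi_0,\dots,\pi_{l_0}$ such that, for
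$0\le k<Q$, the integral $\int_0^1\pi_l(u)(-u)^k\dd u/k!$ equals $1$ if $k=l$
and $0$ otherwise. Let $b=\tau\ve^{1/(Q-l_0)}$ and
\[
g_0(r)=\sum_l\mathsf D_l\,b^{-l-1}\pi_l(r/b)\,1_{[0,b]}(r).
\]
The curve $t\mapsto K^th$ is smooth in $Z^m$. Its Taylor expansion at $t=\tau$
gives
\begin{align*}
\Psi g_0&=\sum_l\mathsf D_l\,b^{-l}\int_0^1\pi_l(u)K^{\tau-bu}h\dd u\\
&=K^\tau e+O(b^{Q-l_0})\quad\text{in }Z^d .
\end{align*}
Take $J=1$, $\phi_1=K^\tau e-\Psi g_0$, $V=0$ and $\gamma=k_0^2\|\phi_1\|^2$.
This point is feasible, with $\|\phi_1\|\lesssim\ve$ and
$\Omega\lesssim b^{-l_0-1/2}$. For $Q$ large, the optimal value is therefore
$\lesssim n^\eta\ve^2$. Every minimizer then has $\Omega^2\lesssim n^{\eta/2}$
and $\|\phi_J\|^2\lesssim n^\eta(\log n/n)^\beta$. Apply \eqref{eq:pt} and
Lemma~\ref{le:samp}(i).
\end{proof}

\subsection{The Limit Cycle and Chaotic Systems}

In the van der Pol example of \cite{tang}, $y=x_1$ and $x=(y,\dot y)$. In the
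Lorenz example, $y=(x_1,x_3)$ and $x=(y_1,\,y_1+\dot y_1/10,\,y_2)$. Take for
$\X$ the region enclosed by the limit cycle in the first case, and a trapping
ellipsoid in the second. The functions $(f\cdot\nabla)^kh$ are polynomials that
vanish at the origin. They belong to $H^s(\X)$ and to $\mathring H^s(\X)$, and
hence coincide with $\Gen^kh$. Proposition~\ref{pr:diff} applies to both
systems whenever the sampling density on $\X$ is bounded below. The learned
observer tracks the true state, uniformly in time after the transient, with
squared error $n^{-\beta+o(1)}$ for fixed $\delta$.

The choice of outputs matters. Suppose that only $y=x_1$ is measured in the
Lorenz system, and that $\X$ contains the equilibria
$(\pm\sqrt{72},\pm\sqrt{72},27)$. Proposition~\ref{pr:criteria}(iii) with
weights $1/2,1/2$ gives $\Gamma\ge27^2$. No amount of data then makes a linear
observer consistent in the worst case, so the term $\Gamma$ in
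\eqref{eq:limit} cannot be dropped.

\section{Discussions and Conclusions}

Stability of the plant and dissipativity of the learned closed loop are not
needed to learn a finite-order Koopman--Luenberger observer. Under
Assumption~\ref{as}, the only obstruction to worst-case long-run consistency is
the Wiener error of a least favorable invariant measure. One convex synthesis
attains this floor as the sample fills the state space. With the default tuning
and a sampling density bounded below, the same synthesis attains the rate
\eqref{eq:rate} whenever the system is exponentially detectable.

Some questions remain open. Our analysis assumes noise-free trajectories, and
we have not evaluated the synthesis numerically. Theorem~\ref{th:limit} gives
no rate for general systems. The lower bound uses two outputs and $s>d/2+1$,
and it concerns a class defined by RKHS norms; it does not exclude better rates
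for a single output or under bounds on $f$ and $h$ in $C^s$. When $\Gamma>0$, a
consistent observer must depend nonlinearly on the output, as in
\cite{tangmp}.

\end{document}
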